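# The Gap Between Pooled and Group AUC in Two-Sample Multi-Dividing Ontology Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The two-sample multi-dividing objective evaluates an ontology function three times: on each of two groups and on their union. We ask how far the pooled AUC can be from the average of the two group AUCs, uniformly over a VC-major class of dimension at most $\Gamma$. We assume that each of the $k$ rates contributes equally many independent vertices to each group, that both groups come from the same population, and that the total sample size $N$ exceeds a constant multiple of $\Gamma$. The worst-case expected gap then has exact order $k^2\log\log N/N$ for $\Gamma=1$, and $k^2\Gamma\log(N/\Gamma)/N$ for every $\Gamma\ge2$. The same orders hold for the degenerate term in the Hoeffding decomposition of the AUC. Hence the usual $O(1/N)$ bound for that term does not extend to VC-major classes. The main lower bound comes from an explicit class of dimension two on a triangle, whose rankings can be rearranged at every position and every scale.

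**INDEX TERMS** Multi-dividing ontology learning, two-sample setting, AUC, VC-major class, degenerate $U$-process.

## I. INTRODUCTION TO ONTOLOGY LEARNING WITH TWO SAMPLES

An ontology stores concepts as the vertices of a graph. An ontology function assigns a real number to each vertex, so that concepts can be compared through their scores. When the graph is a tree, its main branches form ordered classes called rates, and multi-dividing learning seeks a function that respects this order (see Gao *et al.* [1] and Gao and Farahani [2]).

Zhu and Hua [3] split the sample of each rate into two groups. Their objective is the pooled AUC minus a multiple of the difference between the group AUCs, and they gave an excess-risk bound of order $N^{-1/2}$ for VC-major classes. Vogel *et al.* [4] studied the same objective for two rates, with the groups defined by a sensitive attribute. In [3], however, the groups are meant to be two samples of the same kind of data. This raises a question: *what does the pooled AUC contain that the two group AUCs do not?*

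The difference is a degenerate $U$-statistic. Arcones and Giné [5] and Sherman [6] proved uniform bounds of order $1/N$ for such statistics over VC-type classes of kernels. Clémençon *et al.* [7] obtained the order $d/N$ when the pairwise ranking rules have VC dimension $d$. Clémençon and Vayatis [8] and Clémençon *et al.* [9] developed linearizations of rank processes; in [9], a remainder of order $1/N$ is stated for VC classes of scoring functions with smooth score densities. Baraud [10] bounded ordinary empirical processes over VC-major classes.

The VC-major assumption restricts level sets, and it does not bound the VC dimension of the comparisons. For example, unimodal functions on the line have intervals as upper level sets, yet they order the pairs $(-i,i)$, $i\ge1$, in all possible ways. This distinction is harmless at order $N^{-1/2}$. For balanced samples from one population, we determine its worst-case effect at second order, jointly in $k$, $N$ and $\Gamma$.

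## II. SETTING OF THE TWO-SAMPLE ALGORITHM

### A. MULTI-DIVIDING AUC ON TWO GROUPS

Let $k\ge2$, and let $\mathcal D_1,\dots,\mathcal D_k$ be distributions on a vertex space $V$. For each rate $a$ and group $z\in\{0,1\}$, the sample $S_a^z$ consists of $n$ draws from $\mathcal D_a$. All $N=2kn$ draws are independent. For measurable $f:V\to\mathbb R$, put

$$\widehat A^z(f)=\sum_{a<b}\frac1{n^2}\sum_{v\in S_a^z}\sum_{v'\in S_b^z}\frac{1+\operatorname{sgn}(f(v)-f(v'))}{2}.$$

The pooled AUC $\widehat A(f)$ is defined in the same way from the samples $S_a^0\cup S_a^1$, with $4n^2$ in place of $n^2$. We study the gap

$$\Delta(f)=\widehat A(f)-\tfrac12\big(\widehat A^0(f)+\widehat A^1(f)\big).$$

For $\lambda\ge0$, the objective $\widehat R_\lambda=\widehat A-\lambda|\widehat A^0-\widehat A^1|$ of [3] can be written as

$$\widehat R_\lambda=\min_{\pm}\Big\{(\tfrac12\pm\lambda)\widehat A^0+(\tfrac12\mp\lambda)\widehat A^1\Big\}+\Delta. \tag{1}$$

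Thus $\Delta$ is the only part of the objective that compares vertices from different groups.

The *major sets* of a class $\mathcal F$ are the sets $\{f>t\}$ with $f\in\mathcal F$ and $t\in\mathbb R$. The *dimension* of $\mathcal F$ is their VC dimension, and $\mathcal F$ is VC-major if it is finite. We take $\mathcal F$ countable to avoid measurability questions. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\mathrm I(\cdot)$ is an indicator.

### B. THE GAP AS A QUADRATIC FORM

List the sample as $v_1,\dots,v_N$. Let $y_i$ be the rate of $v_i$, and let $\epsilon_i=1$ in group 0 and $\epsilon_i=-1$ in group 1. Two vertices share a group exactly when $(1+\epsilon_i\epsilon_j)/2=1$. It follows that

$$\Delta(f)=-\frac{k^2}{2N^2}X(f),\qquad X(f)=\sum_{y_i<y_j}\epsilon_i\epsilon_j\operatorname{sgn}(f(v_i)-f(v_j)). \tag{2}$$

With $w_{ij}=\operatorname{sgn}(y_j-y_i)$, we also have $X(f)=\sum_{i,j}\epsilon_i\epsilon_jw_{ij}\mathrm I(f(v_i)>f(v_j))$.

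Let $\xi_a^z$ be the empirical measure of $S_a^z$ minus $\mathcal D_a$, and set

$$q_f(\xi)=\frac12\sum_{a<b}\iint\operatorname{sgn}(f(v)-f(v'))\,\xi_a(dv)\,\xi_b(dv').$$

Then $W(f)=q_f(\xi^0)$ is the degenerate term in the Hoeffding decomposition of $\widehat A^0(f)$, also called the Hájek remainder.

## III. THEORETICAL ANALYSIS OF THE GAP

### A. MAIN RESULTS

Define

$$r(k,N,\Gamma)=\frac{k^2}{N}\times\begin{cases}\log\log N,&\Gamma=1,\\ \Gamma\log(N/\Gamma),&\Gamma\ge2.\end{cases}$$

**Theorem 1.** *In the setting of Section II, there are absolute constants $c,C,C_0$ such that, for $k\ge2$, $\Gamma\ge1$ and $N\ge C_0\Gamma$,*

$$c\,r(k,N,\Gamma)\le\sup\ \mathbb E\sup_{f\in\mathcal F}|\Delta(f)|\le C\,r(k,N,\Gamma).$$

*The outer supremum is over all spaces, distributions, and classes of dimension at most $\Gamma$. The lower bound holds for a class and a common distribution $\mathcal D_1=\dots=\mathcal D_k$ that depend only on $\Gamma$. For $\Gamma\ge2$, all scores $f(v)$ in this example have the same continuous law.*

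**Theorem 2.** *In the same setting, let $\mathcal F$ have dimension at most $\Gamma$, where $1\le\Gamma\le N$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}|\Delta(f)|\le Ck^2\,\frac{\Gamma\log(eN/\Gamma)+\log(1/\delta)}{N}.$$

**Corollary 1.** *Theorem 1 also holds with $W$ in place of $\Delta$. Moreover, there are a single class of dimension two and a single common distribution for which*

$$\mathbb P\Big\{\sup_f|W(f)|\ge ck^2\log N/N\Big\}\ge c\qquad\text{whenever }N\ge2C_0.$$

### B. UPPER BOUNDS

We use two published results.

- **Haussler [11].** A family of VC dimension at most $d\ge1$ on a finite set $U$ has a cover of Hamming radius $\eta|U|$ and size at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$, for $0<\eta\le1$.
- **Hanson–Wright [12].** If $\sigma$ consists of independent fair signs and $H$ has zero diagonal, then for $u>0$,
$$\mathbb P\{|\sigma^\top H\sigma|>C(\|H\|_{\rm HS}\sqrt u+\|H\|_{\rm op}u)\}\le2e^{-u}.$$

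Pair each vertex of $S_a^0$ with one of $S_a^1$. Exchanging the members of each pair by independent fair coins preserves the law of the sample. In this subsection we may therefore fix the vertices and take $\epsilon=B\sigma$, where each column of $B$ has entries $1,-1$ on one pair and zeros elsewhere.

Call a matrix $M$ *admissible* if $M_{ij}=0$ whenever $y_i=y_j$. Then $B^\top MB$ has zero diagonal, and both of its norms are at most twice those of $M$. So Hanson–Wright applies to $\epsilon^\top M\epsilon$.

The first lemma is standard chaining with two norms (cf. Talagrand [13]).

**Lemma 1.** *Let $1\le\ell\le D$ and $\|M\|_*=\max(\|M\|_{\rm op},\|M\|_{\rm HS}/\sqrt\ell)$. Let $\mathcal M$ be a finite set of admissible matrices with $\|M\|_*\le h$. Suppose that, for every integer $s\ge1$, it is covered by at most $e^{Ds}$ sets of diameter at most $h2^{-s}$ in this norm. Then, for $t\ge0$,*

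$$\mathbb P\Big\{\max_{M\in\mathcal M}|\epsilon^\top M\epsilon|>Ch(D+t)\Big\}\le e^{-t}.$$

*Proof.* Choose a representative in $\mathcal M$ for each covering set. Let $M_s$ represent $M$ at stage $s$, and put $M_0=0$. There are at most $e^{2Ds}$ differences $M_s-M_{s-1}$, each of norm at most $3h2^{-s}$. Apply Hanson–Wright to them with $u=4Ds+t\ge\ell$. The total failure probability is at most $\sum_s2e^{-2Ds-t}\le e^{-t}$. Outside that event, telescoping gives the bound $C\sum_sh2^{-s}(4Ds+t)$. ∎

The second lemma approximates all members of a nested sequence at once, with no factor $\log\ell$ in the entropy. Entropy bounds of this strength in $L_2$ are due to Rudelson and Vershynin [14]; here we need a maximum over the sequence.

**Lemma 2.** *Let $\mathcal C$ have VC dimension at most $d\ge1$ on a set of $\ell h$ points, where $\ell=2^b$. Consider all chains $C_0\subset\dots\subset C_\ell$ in $\mathcal C$ with $|C_r|=rh$. For $0<\eta\le1$, there is a collection of at most $\exp(Cd\ell\log(2/\eta))$ sequences $(\widehat C_r)$ such that every chain satisfies $\max_r|C_r\triangle\widehat C_r|\le\eta h$ for one of them.*

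*Proof.* Put $\widehat C_0=C_0$ and $\widehat C_\ell=C_\ell$. At stage $g=1,\dots,b$, treat the odd multiples $r$ of $2^{b-g}$. Their neighbors $r_\pm=r\pm2^{b-g}$ already have nested approximations.

Let $U=\widehat C_{r_+}\setminus\widehat C_{r_-}$ and $e_g=\eta h2^{g-b-2}$. Fix a smallest cover of radius $e_g$ for the traces of $\mathcal C$ on $U$. Choose $U'\subset U$ in it within distance $e_g$ of $C_r\cap U$, and put $\widehat C_r=\widehat C_{r_-}\cup U'$. This preserves nestedness, and

$$|\widehat C_r\setminus C_r|\le|\widehat C_{r_-}\setminus C_{r_-}|+e_g,\qquad |C_r\setminus\widehat C_r|\le|C_{r_+}\setminus\widehat C_{r_+}|+e_g.$$

Each one-sided error is therefore at most $\sum_ge_g\le\eta h/2$. In particular, $|U|\le2^{b-g+2}h$. By Haussler's bound, $U'$ has at most $(30\cdot4^{b-g+2}/\eta)^d$ possible values. The logarithm of the number of sequences is at most

$$d\sum_{g=1}^b2^{g-1}\big(\log(480/\eta)+(b-g)\log4\big)\le Cd\ell\log(2/\eta).\qquad∎$$

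**Proof of Theorem 2.** Add dummy indices, with score $-\infty$ and zero rows and columns in $w$, until their total number $N'<2N$ is a power of two. Break the ties of $f$ once by increasing index and once by decreasing index. Then $X(f)$ is the average of its values for these two linear orders, so it suffices to bound $X$ over such orders.

A top segment of such an order has the form $U\cup(U'\cap J)$. Here $U,U'$ are traces of major sets or the whole index set, and $J$ is an initial or final segment of the indices. By Sauer's lemma, these sets have at most $2(s+1)((es/\Gamma)^\Gamma+1)^2$ traces on $s\ge\Gamma$ indices. Their VC dimension is thus at most some $d\le C\Gamma$.

For $\ell=2,4,\dots,N'$, cut an order $\pi$, from the top, into blocks $B_1,\dots,B_\ell$ of size $h=N'/\ell$. Let $M_{\pi,\ell}$ be the restriction of $w$ to $\bigcup_r B_{2r-1}\times B_{2r}$. Then

$$X(\pi)=\sum_\ell\epsilon^\top M_{\pi,\ell}\,\epsilon,\qquad\|M_{\pi,\ell}\|_*\le h.$$

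Suppose that the chains of top segments of $\pi$ and $\pi'$ share an approximation in Lemma 2. Corresponding blocks then differ in at most $4\eta h$ points. For corresponding rectangles $P\times E$ and $P'\times E'$, we have the disjoint decomposition

$$(P\times E)\setminus(P'\times E')=\big((P\setminus P')\times E\big)\cup\big((P\cap P')\times(E\setminus E')\big).$$

Hence $M_{\pi,\ell}-M_{\pi',\ell}$ is a signed sum of four matrices with entries bounded by one. Each is supported on $\ell/2$ rectangles that have disjoint row sets, disjoint column sets, and area at most $4\eta h^2$. This gives

$$\|M_{\pi,\ell}-M_{\pi',\ell}\|_*\le8h\sqrt\eta.$$

Taking $\eta=4^{-s-3}$ verifies the hypothesis of Lemma 1 with $D=Cd\ell$. Thus, outside an event of probability $e^{-t-\ell}$,

$$\max_\pi|\epsilon^\top M_{\pi,\ell}\,\epsilon|\le CN(\Gamma+t/\ell).$$

Use this bound at the levels with $h>\Gamma$, of which there are at most $1+\log_2(N/\Gamma)$. At the remaining levels, the deterministic bounds $N'h/2$ sum to at most $2N\Gamma$. Therefore

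$$\sup_f|X(f)|\le CN\big(\Gamma\log(eN/\Gamma)+t\big)$$

with probability at least $1-e^{-t}$. Now apply (2). ∎

**Proof of the upper bound in Theorem 1.** For $\Gamma\ge2$, integrate Theorem 2.

Let $\Gamma=1$. The traces of the major sets on the sample include the empty set and the whole sample. Two incomparable traces would therefore produce a shattered pair. So the traces form a chain, and we can number the vertices so that every $f$ is nonincreasing in the index.

For an interval $I$ of indices, let $M_I$ be the restriction of $w$ to the pairs $i<j$ in $I$, and put $X_I=\epsilon^\top M_I\epsilon$. Then

$$X(f)=X_{\{1,\dots,N\}}-\sum_IX_I,$$

where $I$ runs over the maximal intervals on which $f$ is constant. It suffices to bound $\sum_I|X_I|$ uniformly over partitions into intervals.

For $h=2,4,\dots$ with $h\le4N$, call $K$ a *window* if it is an interval of length $h$ that starts at a multiple of $h/2$ and meets the index set. There are at most $CN/h$ windows of length $h$. For $I,I'\subset K$,

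$$\|M_I\|_{\rm HS}\le h,\qquad\|M_I-M_{I'}\|_{\rm HS}^2\le h|I\triangle I'|.$$

Classify the intervals by locating both endpoints among $2\cdot4^s$ equal parts of $K$. Lemma 1 applies with $\ell=1$ and $D=5$. Hence $Y_K=\max_{I\subset K}|X_I|$ satisfies

$$\mathbb E(Y_K-\tau h)_+\le Che^{-t}\qquad\text{for }\tau=C(5+t).$$

An interval with $h/4<|I|\le h/2$ lies in a window of length $h$, and a window holds at most three disjoint intervals of that size. So every partition satisfies

$$\sum_I|X_I|\le4\tau N+3\sum_K(Y_K-\tau|K|)_+.$$

The right side has expectation at most $4\tau N+CNe^{-t}\log N$. Take $t=\log\log N$ and apply (2). ∎

### C. A CLASS OF DIMENSION TWO THAT BRANCHES AT EVERY SCALE

We construct rankings in which two adjacent blocks can be exchanged inside every cell of a recursive partition, as in the diamond graphs of [15]. Doing this with a fixed partition would give infinite dimension. We instead let each choice determine how the later cells are cut, using the Stern–Brocot recursion.

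A *frame* is a pair $(\alpha,\beta)$ of linear forms on $\mathbb R^2$, obtained from the coordinates $(x_1,x_2)$ by a sequence of the moves

$$+:\ (\alpha,\beta)\mapsto(\alpha,\alpha+\beta),\qquad -:\ (\alpha,\beta)\mapsto(\alpha+\beta,\beta).$$

Write $p\preceq q$ in a frame if $\alpha(p)\le\alpha(q)$ and $\beta(p)\le\beta(q)$. This relation persists under both moves.

A *tile* is a triangle together with a frame in whose coordinates it is half of an axis-parallel square, cut along the increasing diagonal. The root tile is $T_0=\{0<x_2<x_1<1\}$, with frame $(x_1,x_2)$. We delete all lines with rational coefficients. This null set contains all tile boundaries below.

The midlines of the enclosing square cut a tile into a lower-left triangle, a square $Q$, and an upper-right triangle. Cut $Q$ into quadrants, and cut each quadrant along its *decreasing* diagonal. The ten children receive the following *raw digits*. Within a quadrant, the triangle with smaller $\alpha+\beta$ gets the smaller digit.

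| Part | Lower-left | SW of $Q$ | NW of $Q$ | SE of $Q$ | NE of $Q$ | Upper-right |
|---|---|---|---|---|---|---|
| Raw digits | 0 | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9 |

The relative areas are $\mu(0)=\mu(9)=1/4$ and $\mu(1)=\dots=\mu(8)=1/16$.

Each tile has a *switch* $o\in\{+,-\}$, which acts as follows.

- Children 0 and 9 keep their frame. Children 1 to 8 receive the frame obtained by move $o$.
- The *final digit* of a child is its raw digit if $o=+$. If $o=-$, it is the image of the raw digit under the permutation $\theta=(3\ 5)(4\ 6)$.

Every child is again a tile. Indeed, the new coordinate $\alpha+\beta$ and the retained coordinate are constant on two of the sides of each small triangle, and its third side becomes an increasing diagonal.

Points in the NW and SE quadrants are incomparable, so the table gives the following property for either switch.

> **(P)** If $p\preceq q$ in the frame of a tile and they lie in different children, then $p$ has the smaller final digit.

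A *strategy* assigns a switch to every finite word of final digits. It determines a tile for every word, a digit string $d_1d_2\dots$ for every point $p$, and the score

$$f(p)=\sum_{g\ge1}d_g10^{-g}.$$

A tile of generation $g$ whose frame has undergone $j$ moves has side $2^{-g-j}$ in that frame. The frame matrix has determinant one and entries at most $2^j$. The tile therefore has diameter at most $C2^{-g}$, so distinct points have distinct strings. A string ending in all zeros or all nines would belong to a vertex of a tile, and these points were deleted. Thus $f$ is injective and orders the points lexicographically.

Let $\mathcal F_1$ be the countable class given by the strategies with finitely many minus switches.

**Lemma 3.** *The class $\mathcal F_1$ has dimension at most two.*

*Proof.* For $\omega\in\{+,-\}^{\mathbb N}$, let $<_\omega$ be the order obtained by using switch $\omega_{j+1}$ at every tile whose frame has undergone $j$ moves.

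*Step 1: each major set is an upper set of some $<_\omega$.* We may assume that the threshold is $t=0.t_1t_2\ldots\in[0,1)$, with an expansion that does not end in all nines. Follow the nested tiles with words $t_1\dots t_g$. Let $\omega$ list the switches at those tiles for which $t_{g+1}\in\{1,\dots,8\}$, and complete the list arbitrarily if it is finite.

When $t_{g+1}\in\{0,9\}$, the switch affects neither the next tile on this path nor the set of points with a larger next digit. So $\omega$ produces the same nested tiles and the same set $\{f>t\}$.

*Step 2: each pair changes order at most once as $\omega$ increases.* Order the sequences $\omega$ lexicographically, with $+$ first. A pair that is comparable in the root frame never changes order, by (P).

Otherwise, name its points so that $x=q-p$ has $x_1>0>x_2$. Each move retains one form in its position. By induction, every frame in which the pair is incomparable therefore satisfies

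$$\alpha(x)>0>\beta(x). \tag{3}$$

Suppose that $\omega$ precedes $\omega'$, while $q<_\omega p$ and $p<_{\omega'}q$. Let the sequences first differ at position $j+1$, so that $\omega_{j+1}=+$ and $\omega'_{j+1}=-$.

Follow the tiles that contain both points. Since the orders disagree, the two constructions reach a common tile whose frame has undergone $j$ moves and in which the points do not both enter child 0 or both enter child 9. By (P), the pair is incomparable in this frame, so (3) holds. There are two cases.

- *The points enter different children.* The two switches must order these children differently, so one point lies in NW and the other in SE. By (3), $p$ lies in NW. Hence $p<_\omega q$.
- *The points enter the same child.* If $(\alpha+\beta)(x)\ge0$, then $p\preceq q$ after move $+$, and so $p<_\omega q$. Otherwise $q\preceq p$ after move $-$, and so $q<_{\omega'}p$.

Both cases contradict the supposition.

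*Step 3: counting.* We use the familiar count for allowable sequences [16]. On three points, the orders $<_\omega$ undergo at most three pair reversals in total. A change that reverses $s$ pairs is a product of $s$ adjacent transpositions, and each transposition creates at most one new upper set. The first order has four upper sets. So at most seven subsets occur, and no triple is shattered. ∎

### D. LOWER BOUNDS

The signs $\epsilon_i$ are now the fixed group labels, and the vertices are random. Put

$$\mathcal L=\{i:y_i\le k/2\},\qquad\mathcal H=\{i:y_i>k/2\}.$$

Both sets have at least $N/3$ elements.

When the vertices have digit strings, let $P_u$ be the set of indices whose string begins with the word $u$. Writing $d_i$ for the next digit, define

$$Z_u=\sum_{i,j\in P_u,\ y_i<y_j}\epsilon_i\epsilon_j\operatorname{sgn}(d_i-d_j).$$

For the lexicographic order, $X=\sum_uZ_u$. If the next digits are conditionally i.i.d., then $Z_u$ has conditional mean zero.

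We choose $f$ from the data by means of votes. Let $J$ be a set of indices with i.i.d. digits $e_i$, and let $E^+,E^-$ be disjoint sets of digits with equal positive probability. Put

$$\chi_i=\epsilon_i\big(\mathrm I(e_i\in E^+)-\mathrm I(e_i\in E^-)\big),\qquad\Lambda=\sum_{i\in J}\chi_i.$$

A *vote* of $J$ for $(E^+,E^-)$ is a variable $\nu=\psi\operatorname{sgn}\Lambda$. Here $\operatorname{sgn}0$ is replaced by a fresh fair sign, and $\psi\in\{0,1\}$ depends only on $|\Lambda|$ and on fresh randomness. A vote has mean zero. Its *strength* is $\rho=\mathbb E[\psi|\Lambda|]$.

**Lemma 4.** *Let $J,J'$ be disjoint, with all their digits i.i.d. Let $\nu,\nu'$ be their votes for $(E^+,E^-)$ and $(F^+,F^-)$, with strengths $\rho,\rho'$. For $i\in J$, $j\in J'$ and any kernel $\kappa$,*

$$\mathbb E[\nu\nu'\epsilon_i\epsilon_j\kappa(e_i,e_j)]=\frac{\rho\rho'[\kappa]}{4|J||J'|},\qquad[\kappa]=\sum_{s,s'\in\{+,-\}}ss'\,\bar\kappa(E^s,F^{s'}),$$

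*where a bar denotes the conditional mean on the indicated sets.*

*Proof.* The $\chi_i$ are i.i.d. and symmetric. For any function $\phi$, the conditional mean of $\epsilon_i\phi(e_i)$ given $\chi$ is an even function of $\chi_i$ plus

$$\tfrac12\chi_i\big(\bar\phi(E^+)-\bar\phi(E^-)\big).$$

The even part is uncorrelated with $\nu$, because $(\nu,\chi)$ and $(-\nu,-\chi)$ have the same law. Exchangeability gives $\mathbb E[\nu\chi_i]=\rho/|J|$. The claim follows by independence for product kernels, and by linearity in general. ∎

We also use a consequence of Chebyshev's inequality:

> **(B)** A binomial variable with mean at least 16 is at least half its mean with probability at least $3/4$.

**Proof of the lower bound in Theorem 1 for $\Gamma\ge2$.** Put $m=\lfloor\Gamma/2\rfloor$. Let $V$ consist of $m$ copies of $T_0$, and let every $\mathcal D_a$ be uniform on $V$. Let $\mathcal F_m$ consist of the functions whose restriction to each copy belongs to $\mathcal F_1$. By Lemma 3, its dimension is at most $2m\le\Gamma$. For each fixed $f$, the digits of $f(v)$ are i.i.d. with law $\mu$, so all scores have the same continuous law.

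Put $g_*=\lfloor\log_{16}(N/3m)\rfloor$. For $g=0,\dots,g_*-1$ in turn, reveal the next raw digit $e_i$ of every vertex, and then choose the switches at all words of length $g$. All later switches are $+$. The resulting function $\hat f$ belongs to $\mathcal F_m$.

The *past* consists of the copies, the earlier digits and the earlier auxiliary randomness. Given the past, the vertices are independent and uniform in their current tiles. Thus the $e_i$ are i.i.d. with law $\mu$, and words of length at least $g_*$ contribute zero to $\mathbb EX(\hat f)$.

All votes in this proof have $\psi=1$ and single-digit sets $E^\pm\subset\{1,\dots,8\}$. For $s$ voters, $\mathbb E\Lambda^2=s/8$ and $\mathbb E\Lambda^4\le11s^2/64$. Hölder's inequality shows that the strength satisfies

$$\rho(s)=\mathbb E|\Lambda|\ge\sqrt s/10. \tag{4}$$

We identify the switches with $\pm1$, and fix a word $u$ of length less than $g_*$.

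*Case $m=1$.* Let $\nu$ be the vote of $J=P_u\cap\mathcal L$ for $(\{5\},\{1\})$, and let $\nu'$ be the vote of $J'=P_u\cap\mathcal H$ for $(\{3\},\{1\})$. Choose $o=\nu\nu'$. Then

$$\operatorname{sgn}(d_i-d_j)=\kappa_+(e_i,e_j)+o\,\kappa_-(e_i,e_j),$$

where $\kappa_\pm(e,e')=\frac12(\operatorname{sgn}(e-e')\pm\operatorname{sgn}(\theta e-\theta e'))$.

The first term has mean zero by antisymmetry. The second has mean zero for pairs within $J$ or within $J'$, because the other vote is an independent fair sign. Finally, $\kappa_-(5,3)=1$ and $\kappa_-(5,1)=\kappa_-(1,3)=\kappa_-(1,1)=0$. Lemma 4 gives

$$\mathbb E[Z_u\mid\text{past}]=\tfrac14\rho(|J|)\rho(|J'|). \tag{5}$$

*Case $m\ge2$.* Define a vote in each copy $r$.

- For $r\le m/2$, let $J_r$ be the part of $P_u\cap\mathcal L$ in copy $r$, and let $\nu_r$ be its vote for $(\{5\},\{3\})$.
- For $r>m/2$, let $J_r$ be the part of $P_u\cap\mathcal H$ in copy $r$, and let $\nu_r$ be its vote for $(\{4\},\{6\})$.

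Draw a fresh fair sign $\zeta_u$, and choose $o_r=\zeta_u\nu_r$ in copy $r$. Each $o_r$ alone is independent of the raw digits, and $\theta$ preserves $\mu$. So pairs in the same copy contribute zero in expectation.

For $i,j$ in different copies $r,r'$, expand

$$\operatorname{sgn}(d_i-d_j)=\kappa_0+o_r\kappa_1+o_{r'}\kappa_2+o_ro_{r'}\kappa_3,$$

with all kernels evaluated at $(e_i,e_j)$. The kernel $\kappa_0$ is antisymmetric, so it has mean zero. The next two terms vanish on averaging over $\zeta_u$. In the last term, $o_ro_{r'}=\nu_r\nu_{r'}$ and

$$4\kappa_3(e,e')=\operatorname{sgn}(e-e')-\operatorname{sgn}(\theta e-e')-\operatorname{sgn}(e-\theta e')+\operatorname{sgn}(\theta e-\theta e').$$

This kernel is antisymmetric, and it changes sign when $\theta$ is applied to either argument. Hence the term has mean zero unless $i\in J_r$ and $j\in J_{r'}$.

For two votes of the same type, $[\kappa_3]$ equals $4\kappa_3(5,5)=0$ or $4\kappa_3(4,4)=0$. For $r\le m/2<r'$, it equals $4\kappa_3(5,4)=2$. Lemma 4 gives

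$$\mathbb E[Z_u\mid\text{past}]=\tfrac12\sum_{r\le m/2<r'}\rho(|J_r|)\rho(|J_{r'}|). \tag{6}$$

*Sizes of the voting sets.* Fix a copy and one of the sets $\mathcal L,\mathcal H$. Given the past, the switches acting on these vertices are independent fair signs, and they are independent of the raw digits of these vertices. For $m=1$ this comes from the other vote, and for $m\ge2$ it comes from the signs $\zeta_u$. Their final digits are therefore conditionally i.i.d. with law $\mu$.

Write $\mu(u)$ for the product of the probabilities of the digits of $u$. Each voting set has a binomial size with mean at least

$$N\mu(u)/(3m)\ge16.$$

By (B), any two of these sizes are both at least half their means with probability at least $1/2$. Combining this with (4), (5) and (6) gives $\mathbb EZ_u\ge cmN\mu(u)$. The numbers $\mu(u)$ sum to one in each generation, so

$$\mathbb E\sup_f|X(f)|\ge\mathbb EX(\hat f)\ge cmNg_*\ge c\,\Gamma N\log(N/\Gamma).$$

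Now apply (2). ∎

**Proof of the lower bound in Theorem 1 for $\Gamma=1$.** The iterated logarithm arises here as it does in the square variation of a random walk [17].

Let every $\mathcal D_a$ be uniform on $[0,1)$. Let $\mathcal F$ consist of the nondecreasing, rational-valued step functions with finitely many dyadic jumps. Its dimension is one. Use base-four digits, and put

$$g_*=\lfloor\tfrac12\log_4N\rfloor,\qquad\gamma=(2g_*)^{-1/2}.$$

For a word $u$ of length less than $g_*$, let $\nu$ be a vote of $J=P_u\cap\mathcal L$ for $(\{2,3\},\{0,1\})$. Let $\nu'$ be a vote of $J'=P_u\cap\mathcal H$ for $(\{0,3\},\{1,2\})$. In each vote, $\psi$ selects the largest values of $|\Lambda|$, with randomization so that its conditional mean is exactly $\gamma$.

*Mark* $u$ if $\nu\nu'=1$. This has conditional probability $\gamma^2/2=1/(4g_*)$, and its indicator is $(\psi\psi'+\nu\nu')/2$.

Reversing the digits by $e\mapsto3-e$ preserves $\psi\psi'$ and negates $Z_u$. So $\psi\psi'Z_u$ has conditional mean zero. In $\nu\nu'Z_u$, pairs within $J$ or within $J'$ again have mean zero. For the kernel $\operatorname{sgn}(e-e')$, direct evaluation gives $[\kappa]=\frac12-\frac32=-1$. Lemma 4 therefore yields

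$$\mathbb E[Z_u\,\mathrm I(u\text{ unmarked})\mid\text{past}]=\tfrac18\rho\rho'. \tag{7}$$

Partition $[0,1)$ into the maximal marked intervals and the remaining intervals of generation $g_*$. Let $\hat f$ take strictly increasing integer values on these parts. Then $X(\hat f)$ is the sum of $Z_u$ over the words with $|u|<g_*$ that are unmarked and have no marked proper prefix.

A given word has no marked proper prefix with probability at least $3/4$. By (B), with probability at least $1/4$ this event holds together with

$$|J|,|J'|\ge4^{-|u|}N/6\ge\sqrt N/6.$$

In that case, for $N\ge C_0$, the Berry–Esseen theorem gives

$$\mathbb P\big\{|\Lambda|\ge\sqrt{|J|\log(1/\gamma)}\ \big|\ \text{past}\big\}\ge\gamma.$$

Indeed, the Gaussian tail has order $\sqrt{\gamma/\log(1/\gamma)}$, and the approximation error is $O(N^{-1/4})$. Hence $\rho\ge\gamma\sqrt{|J|\log(1/\gamma)}$, and likewise for $\rho'$. Summing (7) over the words gives

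$$\mathbb EX(\hat f)\ge cg_*\gamma^2N\log(1/\gamma)\ge cN\log\log N.$$

By (2), this completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** The constant and linear terms of the Hoeffding decompositions cancel in $\Delta$. By the parallelogram identity,

$$\Delta(f)=q_f\Big(\frac{\xi^0+\xi^1}2\Big)-\frac{q_f(\xi^0)+q_f(\xi^1)}2=-\frac14q_f(\xi^0-\xi^1).$$

The measures $\xi_a^1$ are independent and centered, and $q_f$ only multiplies measures of different rates. Conditioning on group 0 thus gives $W(f)=-4\,\mathbb E[\Delta(f)\mid S^0]$. By Jensen's inequality,

$$\mathbb E\sup_f|W(f)|^p\le4^p\,\mathbb E\sup_f|\Delta(f)|^p\qquad(p=1,2).$$

Conversely, $q_f((\xi^0+\xi^1)/2)$ is the average of $q_f((\xi_a^{z_a})_a)$ over $z\in\{0,1\}^k$. Each of these processes has the law of $W$. Hence $\mathbb E\sup|\Delta|\le2\,\mathbb E\sup|W|$, which proves the first assertion.

For the class $\mathcal F_1$, Theorem 1 bounds the mean of $\sup|W|$ from below by $c\,r(k,N,2)$. Theorem 2 bounds its second moment by $C\,r(k,N,2)^2$. The Paley–Zygmund inequality gives the second assertion. ∎

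## IV. CONCLUSION AND DISCUSSION

For balanced groups from one population and $N\ge C_0\Gamma$, we have determined the worst-case size of the part of the two-sample objective that compares vertices across groups. By (1), a learner who omits these comparisons and maximizes the remaining expression loses at most $2\sup_f|\Delta(f)|$ in $\widehat R_\lambda$. Theorem 2 bounds this loss independently of $\lambda$.

The lower bounds do not affect first-order rates of order $N^{-1/2}$. They show that the VC-major property alone cannot give a uniform Hájek remainder of order $1/N$. For $\Gamma\ge2$, neither ties nor irregular score distributions are responsible: a single strictly increasing transformation makes every score in our example standard normal, without changing any ranking.

Our results concern the worst class of each dimension. We have not determined the order for particular classes, such as unimodal functions or functions whose major sets are half-planes. Sharp bounds for unequal group sizes also remain open.
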